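\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{exa}[thm]{Example}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\pf}{\noindent Proof.\ \ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Sharp measure concentration for geometrically infinitely divisible distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $X$ be geometrically infinitely divisible, that is, distributed as a L\'evy process at an independent exponential time, and let $0<\sigma^2=\Var(X)<\infty$. Firstly, we show that $P\{|X-E[X]|<r\sigma\}\ge r/\sqrt{r^2+2}$ for every $r\ge1$. Up to scale, equality holds for exactly one law, which is symmetric geometric. Thus the constant $\sqrt3/3$, found by Zhang, Hu and Sun for the symmetric geometric family at $r=1$, is exact for the whole class. Their constant $3/4$ for the geometric family is likewise exact for all nonnegative $X$. Secondly, a positive lower bound that is uniform in $X$ exists if and only if $r>1/\sqrt3$. Thirdly, $P\{|X|<r\sigma\}\ge r/\sqrt{r^2+2}$ for every $r>0$. It follows that every real random walk whose steps have mean zero and variance one satisfies $\sum_{n\ge0}z^nP\{|S_n|<1\}\ge(1-z^2)^{-1/2}$ for $0<z<1$, with equality only for the simple random walk.
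\end{abstract}

\section{Introduction}

A random variable $X$ is called geometrically infinitely divisible if, for each $p\in(0,1)$, it has the law of a sum of $N$ i.i.d.\ terms, where $N$ is independent of the terms and $P\{N=k\}=p(1-p)^{k-1}$, $k\ge1$. Klebanov, Maniya and Melamed \cite{KMM} showed that this holds exactly when the characteristic function of $X$ is $1/(1+\psi)$, with $\psi$ the characteristic exponent of a L\'evy process $L$. Equivalently, $X$ has the law of $L_T$, where $T$ is an independent exponential time with mean one. These laws are infinitely divisible. Among them are the asymmetric Laplace laws, all mixtures of exponential laws and all compound geometric laws, such as the stationary waiting time of a $GI/G/1$ queue (cf.\ \cite{F,SvH}).

Chebyshev's inequality says nothing about the mass within one standard deviation of the mean. Sun, Hu and Sun \cite{SHS} compared this mass with its normal value for a number of infinitely divisible families. Zhang, Hu and Sun \cite{ZHS} then proved, by compactness, that it is bounded away from zero over all nondegenerate infinitely divisible laws with finite variance. They also computed its infimum over four one-parameter families. For the geometric and symmetric geometric families the values are $3/4$ and $\sqrt3/3$ \cite[Propositions 3.1 and 3.2]{ZHS}.

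We ask how far these two propositions extend. Put
$$
\G:=\{X:\ X\text{ is geometrically infinitely divisible and }E[X^2]<\infty\},
$$
$$
\G_+:=\{X\in\G:\ X\ge0\},\qquad
\W:=\{X:\ X\overset{d}{=}U-V\text{ with }U,V\in\G_+\text{ independent}\}.
$$
By Lemma \ref{wh} below, $\G_+\subset\G\subset\W$. For a class $\J$ and $r>0$, put
$$
P_{\J}(r):=\inf_{X\in\J,\ \Var(X)>0}P\left\{|X-E[X]|<r\sqrt{\Var(X)}\right\}.
$$
The example of \cite{ZHS} can be adapted to any radius.

\begin{exa}\label{ex}
Let $P\{X_p=k\}=p(1-p)^k$, $k\ge0$, and let $X_p^S$ be the difference of two independent copies of $X_p$. With $\alpha=E[X_p]=(1-p)/p$, their characteristic functions are
$$
\frac1{1+\alpha(1-e^{i\xi})}\qquad\text{and}\qquad\frac1{1+2\alpha(1+\alpha)(1-\cos\xi)}.
$$
So $X_p\in\G_+$ and $X_p^S\in\G$. Also $\Var(X_p^S)=2\alpha(1+\alpha)$ and $P\{X_p^S=0\}=1/(1+2\alpha)$. For $p_r:=2r/(r+\sqrt{r^2+2})$ the variance is $r^{-2}$, and hence
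$$
P\left\{|X_{p_r}^S|<r\sqrt{\Var(X_{p_r}^S)}\right\}=P\{X_{p_r}^S=0\}=\frac r{\sqrt{r^2+2}}.
$$
\end{exa}

In Section 2, we prove that for $r\ge1$ this example is, up to scale, the unique minimizer in $\W$ (see Theorem \ref{main}). No symmetry, lattice or shape condition is needed. We also show that $P_{\G}(r)>0$ if and only if $r>1/\sqrt3$ (see Proposition \ref{small}). In Section 3, we find $P_{\G_+}(r)$ for $r\ge1$ (see Theorem \ref{pos}). In particular,
$$
P_{\G}(1)=\frac{\sqrt3}3,\qquad P_{\G_+}(1)=\frac34 .
$$
We show there as well that the restriction $r\ge1$ can be dropped for the members of $\G$ with mean zero (see Theorem \ref{origin}). Section 4 turns this into sharp lower bounds for the Green functions of L\'evy processes and random walks with mean zero and finite variance. For such walks, the bound is a quantitative form of the Chung--Fuchs recurrence theorem \cite{CF}.

Sharp Chebyshev inequalities are known under shape conditions such as unimodality and log-concavity (cf.\ \cite{IKH,GZ}), but members of $\G$ need not satisfy these. The function in Example \ref{ex} also occurs in work of Bobkov, Marsiglietti and Melbourne \cite{BMM}. They prove the opposite inequality $P\{X=0\}\le(1+2\Var(X))^{-1/2}$ for symmetric log-concave laws on $\mathbb Z$. Our proofs use three classical tools. The first is the Wiener--Hopf factorization. The second is regeneration at a first passage time, which underlies the ``new worse than used'' property of compound geometric laws (Brown \cite{Br}). The third is the covering argument of Chung and Ornstein \cite{CO}. The sharp constants come from bounding the variance of each Wiener--Hopf factor by means of one tail of $X$.

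We do not determine $P_{\G}(r)$ for $1/\sqrt3<r<1$, nor the infimum over all infinitely divisible laws asked for in \cite{ZHS}. Below, $T$ is always exponential with mean one and independent of the process under discussion, and $\phi(x):=x(1+x)$.

\section{$P_{\G}(r)=r/\sqrt{r^2+2}$ for $r\ge1$}

\begin{thm}\label{main}
Let $r\ge1$ and $X\in\W$ with $\Var(X)>0$. Then
\begin{equation}\label{eqmain}
P\left\{|X-E[X]|<r\sqrt{\Var(X)}\right\}\ge\frac r{\sqrt{r^2+2}},
\end{equation}
with equality if and only if $X$ has the law of a positive multiple of $X^S_{p_r}$. Hence $P_{\G}(r)=P_{\W}(r)=r/\sqrt{r^2+2}$.
\end{thm}

The infimum is unchanged if the interval is taken closed, as one sees from $X^S_{p_{r'}}$ with $r'\downarrow r$. It is then not attained, because $X^S_{p_r}$ has atoms at the endpoints.

\subsection{Wiener--Hopf factors and their variances}

\begin{lem}\label{wh}
We have $\G\subset\W$.
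\end{lem}

\pf Let $X=L_T$, $U=\sup_{s\le T}L_s$ and $V=U-L_T$. Suppose first that $L$ has a nonzero Gaussian part. The Wiener--Hopf factorization (\cite[Chapter VI]{Be}, \cite[Chapter 6]{K}) states that $U$ and $V$ are independent and
$$
E[e^{-\lambda U}]=\frac{\kappa(1,0)}{\kappa(1,\lambda)},\qquad
E[e^{-\lambda V}]=\frac{\hat\kappa(1,0)}{\hat\kappa(1,\lambda)},\qquad\lambda\ge0,
$$
where $\kappa,\hat\kappa$ are the Laplace exponents of the two bivariate ladder subordinators. So both transforms have the form $1/(1+\Phi)$, where $\Phi$ is a Bernstein function with $\Phi(0+)=0$. This is the transform of $H_T$, where $H$ is the subordinator with Laplace exponent $\Phi$.

For general $L$, add $\varepsilon$ times an independent Brownian motion and let $\varepsilon\downarrow0$. The corresponding pairs converge a.s.\ to $(U,V)$, so $U$ and $V$ are independent. The form $1/(1+\Phi)$ persists, since finite pointwise limits of Bernstein functions are Bernstein functions and $U,V<\infty$. Finally, $U$ and $V$ are square integrable because they are independent and $U-V$ is square integrable. \eop

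If $H$ is a L\'evy process and $H_T\ge0$ a.s., then $H$ is a subordinator. So we may write each member of $\G_+$ as $H_T$ for a subordinator $H$.

\begin{lem}\label{reg}
Let $U=H_T\in\G_+$.

\noindent{\rm(i)} We have $\Var(U)\ge(E[U])^2$, with equality only if $U=E[U]\,T$. Also $P\{U<a\}>0$ for all $a>0$.

\noindent{\rm(ii)} Let $x\in\mathbb R$, let $A$ be $\{U\ge x\}$ or $\{U>x\}$, and suppose $P(A)>0$. Then the law of $U$ given $A$ is that of $J+U$, for some $J\ge x$ independent of $U$.

\noindent{\rm(iii)} Let $a>0$, $q=P\{U\ge a\}$ and $n=q/(1-q)$. Take $J$ as in {\rm(ii)} for $A=\{U\ge a\}$, or $J=a$ if $q=0$. Put $d=nE[J]$. Then
\begin{equation}\label{d}
E[U]\ge d,\qquad \Var(U)\ge ad+d^2 .
\end{equation}
If $q>0$ and $\Var(U)=ad+d^2$, then $J=a$ and $U/a$ has the law of $X_{1-q}$.
\end{lem}

\pf (i) Conditioning on $T$ gives $E[U]=E[H_1]$ and $\Var(U)=\Var(H_1)+(E[H_1])^2$. The last claim holds because $H_s\to0$ as $s\downarrow0$.

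(ii) Let $\tau$ be the first time at which $H$ enters $[x,\infty)$, respectively $(x,\infty)$. Then $\{\tau<T\}\subset A\subset\{\tau\le T\}$ and $P\{\tau=T\}=0$. Right continuity gives $H_\tau\ge x$ on $\{\tau<\infty\}$. Now condition on $\tau<T$. By the strong Markov property and the lack of memory of $T$, the increment $H_T-H_\tau$ is independent of $H_\tau$ and has the original law of $U$. Let $J$ have the conditional law of $H_\tau$.

(iii) Let $R$ have the law of $U$ given $U<a$. By (ii),
$$
E[e^{-\lambda U}]=(1-q)E[e^{-\lambda R}]+qE[e^{-\lambda J}]E[e^{-\lambda U}].
$$
Solving for $E[e^{-\lambda U}]$, we get $U\overset d=R+J_1+\dots+J_N$. Here all the variables are independent, the $J_k$ are copies of $J$, and $P\{N=k\}=(1-q)q^k$, $k\ge0$. Since $E[N]=n$ and $\Var(N)=n+n^2$,
$$
E[U]=E[R]+d,\qquad \Var(U)=\Var(R)+nE[J^2]+d^2 .
$$
As $J\ge a$, this gives (\ref{d}). In the equality case $J=a$ and $R$ is constant. The constant is $0$ by (i). \eop

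For the rest of this subsection, $X=U-V$ with $U,V\in\G_+$ independent. Write $u,v$ for their means and $\sigma_U^2,\sigma_V^2$ for their variances. Every statement has a mirror image, obtained by passing to $-X=V-U$.

\begin{lem}\label{key}
Let $0<\ell\le a$ and $c>0$. Suppose that
\begin{equation}\label{cover}
P\{a-x\le X<a\}\le cx/\ell\qquad\text{for all }x\ge a.
\end{equation}
Put $\alpha=P\{X\ge a\}/c$. Then $u\ge\ell\alpha$ and $\sigma_U^2\ge\ell^2\phi(\alpha)$. If $\ell=a=1$ and $\sigma_U^2=\phi(\alpha)>0$, then $U$ is geometric with mean $\alpha$.
\end{lem}

\pf Take $q,n,J,d$ from Lemma \ref{reg}(iii), with $J$ independent of $X$. Since $X\ge a$ implies $U\ge a$, Lemma \ref{reg}(ii) gives
$$
P\{X\ge a\}=qP\{J+X\ge a\}=qP\{X\ge a\}+qP\{a-J\le X<a\}.
$$
Thus $c\alpha=nP\{a-J\le X<a\}\le cd/\ell$, that is, $d\ge\ell\alpha$. Both inequalities now follow from (\ref{d}). In the equality case, $d=\alpha$ and $\sigma_U^2=d+d^2$, so the last part of Lemma \ref{reg}(iii) applies. \eop

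Next put $m=E[X]=u-v$, $t=\Var(X)=\sigma_U^2+\sigma_V^2$, $Y=X-m$ and
$$
P_+=P\{Y\ge1\},\qquad P_-=P\{Y\le-1\},\qquad P_0=P\{|Y|<1\}.
$$
Note that $P_\pm<1$, since $E[Y]=0$.

\begin{lem}\label{three}
{\rm(i)} We have
\begin{equation}\label{two}
t\ge P_+\left[(1+u)^2+\sigma_U^2\right]+P_-\left[(1+v)^2+\sigma_V^2\right].
\end{equation}
{\rm(ii)} For $0\le\theta\le P_-/(1-P_-)$, we have
\begin{equation}\label{odds}
\sigma_V^2+\theta\sigma_U^2\ge\phi(\theta)(1+v)^2 .
\end{equation}
{\rm(iii)} Suppose $0\le m<1$. Then $P_0>0$. For $c\ge P_0$, put $\alpha=P_+/c$, $\beta=P_-/c$ and
$$
\ell_+=\min\Big\{1+m,\frac2{1+\beta}\Big\},\qquad \ell_-=\min\Big\{1-m,\frac2{1+\alpha}\Big\}.
$$
Then
\begin{equation}\label{four}
u\ge\ell_+\alpha,\qquad\sigma_U^2\ge\ell_+^2\phi(\alpha),\qquad v\ge\ell_-\beta,\qquad\sigma_V^2\ge\ell_-^2\phi(\beta).
\end{equation}
\end{lem}

\pf Let $A$ be $\{Y\ge y\}$ or $\{Y>y\}$, with $P(A)>0$. Condition on $V=w$ and use Lemma \ref{reg}(ii) with $x=y+m+w$. Given $A$ and $V$, the variable $Y$ then has mean at least $y+u$ and variance at least $\sigma_U^2$. Averaging over $V$, we get
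\begin{equation}\label{cond}
E[Y\mid A]\ge y+u,\qquad\Var(Y\mid A)\ge\sigma_U^2 .
\end{equation}

(i) Apply (\ref{cond}) and its mirror image to the two terms in $t\ge E[Y^2;Y\ge1]+E[Y^2;Y\le-1]$.

(ii) We may assume $\theta>0$. Split the variance of $Y$ according to $B=\{Y\le-1\}$ and its complement. Since $E[Y]=0$,
\begin{align*}
t&=P_-\Var(Y\mid B)+(1-P_-)\Var(Y\mid B^c)+\frac{P_-}{1-P_-}\big(E[Y\mid B]\big)^2\\
&\ge P_-\sigma_V^2+(1-P_-)\sigma_U^2+\frac{P_-}{1-P_-}(1+v)^2 .
\end{align*}
Here (\ref{cond}) was used for $B^c$, and its mirror image for $B$. As $t=\sigma_U^2+\sigma_V^2$, this reads
$$
\sigma_V^2/\theta+\sigma_U^2\ge(1+\theta)(1+v)^2
$$
for $\theta=P_-/(1-P_-)$. The last inequality stays true when $\theta$ decreases.

(iii) The interval $(m-1,m+1)$ contains $0$, so $P_0>0$ by Lemma \ref{reg}(i). Let $a=1+m$. The probability in (\ref{cover}) is at most $P_0\le c$ for $a\le x<2$. It is at most $P_0+P_-\le c(1+\beta)$ for $x\ge2$. So (\ref{cover}) holds with $\ell=\ell_+$, and Lemma \ref{key} gives the first two inequalities. The same argument for $-X$, with $a=1-m$, gives the other two. \eop

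\subsection{Proof of Theorem \ref{main}}

The class $\W$ is closed under multiplication by real constants. So we may assume $t=r^{-2}\le1$ and $m\ge0$. Put $\gamma=\sqrt{1+2t}-1$. Then
$$
t=\gamma+\frac{\gamma^2}2,\qquad0<\gamma\le\sqrt3-1,\qquad\frac r{\sqrt{r^2+2}}=\frac1{1+\gamma}.
$$
Suppose that $P_0\le1/(1+\gamma)$. By Example \ref{ex}, it is enough to show that $X\overset d=X^S_{p_r}$.

By Lemma \ref{reg}(i), $m\le u\le\sigma_U\le1$. If $m=1$, then $V=0$ and $U$ is exponential with mean one. In that case $t=1$ and $P_0=1-e^{-2}>1/\sqrt3$, contrary to our assumption. Hence $b:=1-m>0$.

Take $c=(1-P_0)/\gamma$, so that $c\ge1/(1+\gamma)\ge P_0$. The numbers $\alpha,\beta$ of Lemma \ref{three}(iii) then satisfy
\begin{equation}\label{ab}
\alpha+\beta=\gamma,\qquad P_+\ge\frac\alpha{1+\gamma},\qquad P_-\ge\frac\beta{1+\gamma}.
\end{equation}
Since $\alpha<1$, we have $\ell_-=b$. From (\ref{four}), $u=v+m$ and $b+m=1$, we obtain $\sigma_V^2\ge b^2\phi(\beta)$ and
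\begin{equation}\label{lin}
1+v\ge b(1+\beta)+m,\qquad u\ge b\beta+m,\qquad1+u\ge b(1+\beta)+2m .
\end{equation}

\noindent(i) Suppose $\alpha\ge\beta$. By (\ref{four}) and $b\le1$,
\begin{align}
t\ge\ell_+^2\phi(\alpha)+b^2\phi(\beta)
&\ge\phi(\alpha)+\phi(\beta)+(\ell_+^2+b^2-2)\phi(\alpha)\nonumber\\
&=t+\frac{(\alpha-\beta)^2}2+(\ell_+^2+b^2-2)\phi(\alpha).\label{c1}
\end{align}
We have $(1+m)^2+b^2=2+2m^2$. Also $2/(1+\beta)\ge4/(1+\sqrt3)>\sqrt2$, because $\beta\le\gamma/2$. So $m>0$ would give $\ell_+^2+b^2>2$, which contradicts (\ref{c1}) as $\alpha>0$. Hence $m=0$ and $\ell_+=b=1$. Now (\ref{c1}) forces $\alpha=\beta=\gamma/2$ and $\sigma_U^2=\sigma_V^2=\phi(\gamma/2)$. By Lemma \ref{key}, both $U$ and $V$ are geometric with mean $\gamma/2$. This means that $X\overset d=X^S_{p_r}$.

\medskip
\noindent(ii) Suppose $\gamma^2/2\le\alpha<\beta$. Note that $\alpha\sigma_U^2+\beta\sigma_V^2=\alpha t+(\beta-\alpha)\sigma_V^2$. So (\ref{two}) and (\ref{ab}) give
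$$
(1+\beta)t\ge\alpha(1+u)^2+\beta(1+v)^2+(\beta-\alpha)\sigma_V^2 .
$$
Insert (\ref{lin}) and the bound on $\sigma_V^2$, and divide by $1+\beta$. We get
\begin{equation}\label{c2}
t\ge(\gamma+2\beta^2)\,b^2+(\gamma+\alpha)\,2bm+\frac{\gamma+3\alpha}{1+\beta}\,m^2 .
\end{equation}
The first coefficient exceeds $t$, since $\beta>\gamma/2$. The second is at least $t$, since $\alpha\ge\gamma^2/2$. The third exceeds $t$, since
$$
t(1+\beta)\le\Big(\gamma+\frac{\gamma^2}2\Big)\Big(1+\gamma-\frac{\gamma^2}2\Big)=\gamma+\frac{3\gamma^2}2-\frac{\gamma^4}4<\gamma+3\alpha .
$$
So (\ref{c2}) gives $t>t(b+m)^2=t$, a contradiction.

\medskip
\noindent(iii) Suppose $\alpha<\gamma^2/2$, so that $\beta>\gamma-\gamma^2/2$. Put $\theta=\beta/(1+\alpha)\in(0,1)$. By (\ref{ab}), $\theta\le P_-/(1-P_-)$. Thus (\ref{odds}), $\sigma_U^2\ge u^2$ and (\ref{lin}) give
\begin{equation}\label{c3}
t\ge\phi(\theta)(1+v)^2+(1-\theta)u^2\ge C_0\,b^2+C_1\,2bm+C_2\,m^2,
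\end{equation}
where
$$
C_0=\phi(\theta)(1+2\beta)+\beta^2(1+\theta^2),\qquad C_1=\phi(\theta)+\beta(1+\theta^2),\qquad C_2=1+\theta^2 .
$$
We show that each coefficient exceeds $t$. First, $C_2>1\ge t$. Next, $\gamma<3/4$ gives
$$
(1+\alpha)^2\le1+\gamma\Big(\gamma+\frac{\gamma^3}4\Big)\le1+\gamma,\qquad\text{so}\qquad\phi(\theta)=\frac{\beta(1+\gamma)}{(1+\alpha)^2}\ge\beta .
$$
It also gives $\beta>5\gamma/8$, and hence $3\beta^2>\gamma^2$. Therefore $C_0\ge\beta+3\beta^2>t$.

If $\gamma\le2/3$, then $C_1\ge2\beta>2\gamma-\gamma^2\ge t$. If $2/3<\gamma\le\sqrt3-1$, then
$$
\theta>\frac{2\gamma-\gamma^2}{2+\gamma^2}\ge\frac4{11},
$$
the last inequality being equivalent to $(3\gamma-2)(5\gamma-4)\le0$. It follows that
$$
121(C_1-t)>60+137\Big(\gamma-\frac{\gamma^2}2\Big)-121\Big(\gamma+\frac{\gamma^2}2\Big)=60+16\gamma-129\gamma^2 .
$$
This concave function of $\gamma$ is positive at $0$ and at $0.74>\sqrt3-1$. So $C_1>t$ in this range too, and (\ref{c3}) gives the contradiction $t>t$.

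Only case (i) can occur, and the theorem follows. \eop

\subsection{Smaller radii}

Some restriction on $r$ is needed in Theorem \ref{main}. Indeed, $X_{1/3}$ has mean $2$ and variance $6$. For $r=\sqrt{2/3}$, the left side of (\ref{eqmain}) is then $P\{0<X_{1/3}<4\}=38/81$, while the right side is $1/2$. Concentration survives, however, down to the radius $1/\sqrt3$. This is smaller than the radius $1/\sqrt2$, below which it fails for general infinitely divisible laws \cite[Proposition 2.2]{ZHS}.

\begin{pro}\label{small}
Let $\J$ be $\G_+$, $\G$ or $\W$. Then $P_{\J}(r)>0$ if and only if $r>1/\sqrt3$. More precisely,
$$
\frac16\,(3-r^{-2})\le P_{\J}(r)\le\frac49\,(3-r^{-2}),
$$
where the lower bound holds for $1/\sqrt3\le r\le1$ and the upper bound for $1/\sqrt3\le r\le1/\sqrt2$.
\end{pro}

\pf Since $P_{\J}$ is nondecreasing, it is enough to prove the two bounds. Put $t=r^{-2}$. For $2\le t\le3$, let $H$ be the compound Poisson process with jumps of size $1$ at rate $3-t$ and jumps of size $2$ at rate $(t-2)/2$. Then $H_T\in\G_+$ has mean $1$ and variance $t$, and
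$$
P\{|H_T-1|<1\}=P\{H_T=1\}=\frac{4(3-t)}{(6-t)^2}\le\frac49(3-t).
$$

For the lower bound, let $X=U-V\in\W$ have variance $t\in[1,3]$. We may assume $m\ge0$.

(i) Suppose $u<1$. Then $v\le u<1\le1+m$ and $v<1-m$. Taking $c=P_0$ in (\ref{four}), we get
$$
\alpha\le\max\Big\{1,\frac{1+\beta}2\Big\},\qquad\beta\le\max\Big\{1,\frac{1+\alpha}2\Big\}.
$$
Hence $\max\{\alpha,\beta\}\le1$, and $P_0=1/(1+\alpha+\beta)\ge1/3\ge(3-t)/6$.

(ii) Suppose $u\ge1$. Let $g(x)=x/(1-x)^2$ on $[0,\frac12]$ and $g(x)=1/(1-x)$ on $[\frac12,1)$. The left side of (\ref{odds}) is at most $t\max\{1,\theta\}$. Taking the largest admissible $\theta$ there and in the mirror image, we get
$$
g(P_-)\le t,\qquad4g(P_+)\le t .
$$
In particular, $P_+<\frac12$. Both pieces of $g$ are convex. The tangent at $\frac13$ gives $g(x)\ge(18x-3)/4\ge9x-3$ on $[0,\frac12]$. The tangent at $\frac23$ gives $g(x)\ge9x-3$ on $[\frac12,1)$. Thus $P_-\le(t+3)/9$ and $P_+\le(t+3)/18$, so $P_0\ge(3-t)/6$. \eop

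\section{Nonnegative distributions and centered distributions}

\subsection{Nonnegative distributions}

For $r>0$, let $q_r=(\sqrt{r^2+8}-r)^2/16$. This is the solution of $2q+r\sqrt q=1$.

\begin{thm}\label{pos}
Let $r>0$ and $X\in\G_+$ with $\Var(X)>0$. Then
$$
P\left\{X\ge E[X]+r\sqrt{\Var(X)}\right\}\le q_r,
$$
with equality if and only if $X$ has the law of a positive multiple of $X_{1-q_r}$. For $r\ge1$ we have $P_{\G_+}(r)=1-q_r$. In particular, $P_{\G_+}(1)=3/4$.
\end{thm}

\pf Assume $\Var(X)=r^{-2}$, and apply Lemma \ref{reg}(iii) with $U=X$ and $a=1+E[X]$. Then $q$ is the probability to be bounded. We have $a-1\ge d\ge an$. So $a(1-n)\ge1$, and in particular $q<1/2$. Moreover,
$$
r^{-2}\ge ad+d^2\ge a^2\phi(n)\ge\frac{\phi(n)}{(1-n)^2}=\frac q{(1-2q)^2}.
$$
Thus $2q+r\sqrt q\le1$, that is, $q\le q_r$. If $q=q_r$, then equality holds throughout, and $X/a\overset d=X_{1-q_r}$ by Lemma \ref{reg}(iii). Conversely, for $X=X_{1-q_r}$ we have
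$$
E[X]+r\sqrt{\Var(X)}=\frac{q_r+r\sqrt{q_r}}{1-q_r}=1,\qquad P\{X\ge1\}=q_r .
$$

Now let $r\ge1$. By Lemma \ref{reg}(i), $E[X]-r\sqrt{\Var(X)}\le0$, and equality requires $X$ to be exponential. So the lower tail has probability zero. \eop

For example, the stationary waiting time of a stable $GI/G/1$ queue, if its variance is finite and positive, lies within one standard deviation of its mean with probability at least $3/4$.

\subsection{Centered distributions}

For intervals around the origin, the bound of Theorem \ref{main} holds on $\G$ at every radius.

\begin{thm}\label{origin}
Let $r>0$ and $X\in\G$ with $\Var(X)>0$. Then
$$
P\left\{|X|<r\sqrt{\Var(X)}\right\}\ge\frac r{\sqrt{r^2+2}},
$$
with equality if and only if $X$ has the law of a positive multiple of $X^S_{p_r}$. In particular, if $X\in\G$ and $E[X]=0$, then {\rm(\ref{eqmain})} holds for all $r>0$.
\end{thm}

\pf Let $X=L_T=U-V$ as in Lemma \ref{wh}, and assume $\Var(X)=r^{-2}$. Put $c=P\{|X|<1\}$, which is positive by Lemma \ref{reg}(i).

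Let $K$ be a compact interval of length less than one, and let $\tau$ be the first time at which $L$ enters $K$. If $L_T\in K$, then $\tau\le T$ and $|L_T-L_\tau|<1$. The strong Markov property and the lack of memory of $T$ give $P\{X\in K\}\le c$. By monotone convergence, the same bound holds for half-open intervals of length one.

For $x\ge1$, the interval $[1-x,1)$ is covered by $(-1,1)$ and the intervals $(-j-1,-j]$ with $1\le j\le\lfloor x\rfloor-1$. So (\ref{cover}) holds with $a=\ell=1$, and likewise for $-X$. Put $\alpha=P\{X\ge1\}/c$ and $\beta=P\{X\le-1\}/c$, so that $1+\alpha+\beta=1/c$. By Lemma \ref{key},
$$
1+\frac2{r^2}=1+2\sigma_U^2+2\sigma_V^2\ge1+2\phi(\alpha)+2\phi(\beta)=\frac1{c^2}+(\alpha-\beta)^2 .
$$
This proves the inequality. Equality forces $\alpha=\beta$ and $\sigma_U^2=\sigma_V^2=\phi(\alpha)>0$. By Lemma \ref{key}, $X$ is then symmetric geometric, and its variance identifies the parameter as $p_r$. The converse is Example \ref{ex}. \eop

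\section{L\'evy processes and random walks}

\subsection{L\'evy processes}

By a symmetric Poisson process we mean the difference of two independent Poisson processes with the same rate.

\begin{thm}\label{levy}
Let $L$ be a real L\'evy process with $E[L_1]=0$ and $0<\sigma^2=\Var(L_1)<\infty$. For any $\lambda,h>0$,
$$
\int_0^\infty e^{-\lambda s}P\{|L_s|<h\}\,ds\ge\frac h{\sqrt{\lambda(\lambda h^2+2\sigma^2)}},
$$
with equality if and only if $L/h$ is a symmetric Poisson process.
\end{thm}

\pf The variable $X=L_{T/\lambda}\in\G$ has variance $\sigma^2/\lambda$, and the integral equals $P\{|X|<h\}/\lambda$. Apply Theorem \ref{origin} with $r=h\sqrt\lambda/\sigma$. The characteristic function of $X$ is $1/(1+\psi/\lambda)$, where $\psi$ is the exponent of $L$. By Example \ref{ex}, equality therefore holds exactly when $\psi(\xi)=\sigma^2h^{-2}(1-\cos h\xi)$. \eop

The average over time cannot be removed. Take $\sigma=h=1$. Then $P\{|L_1|<1\}$ is about $0.46576$ for the symmetric Poisson process, but only $e^{-1}$ for the compensated Poisson process \cite[Theorems 4.2 and 4.3]{ZHS}. Theorem \ref{levy} shows that this order is reversed after any exponential discounting.

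\subsection{Random walks}

\begin{thm}\label{walk}
Let $S_0=0$, and let $(S_n)$ have i.i.d.\ real steps with mean zero and variance $0<\sigma^2<\infty$. For any $h>0$ and $0<z<1$,
$$
\sum_{n=0}^\infty z^nP\{|S_n|<h\}\ge\frac h{\sqrt{(1-z)\left[(1-z)h^2+2z\sigma^2\right]}},
$$
with equality if and only if $S_1\in\{-h,0,h\}$ a.s. In particular,
$$
\sum_{n=0}^\infty z^nP\{|S_n|<\sigma\}\ge\frac1{\sqrt{1-z^2}},
$$
with equality if and only if $(S_n/\sigma)$ is the simple random walk.
\end{thm}

\pf Let $L_s=S_{N_s}$, where $(N_s)$ is an independent Poisson process of rate one. Then $E[L_1]=0$ and $\Var(L_1)=\sigma^2$. For $\lambda=(1-z)/z$, we have $\int_0^\infty e^{-\lambda s}P\{N_s=n\}\,ds=z^{n+1}$. So the integral in Theorem \ref{levy} is $z$ times the series above, and the inequality follows. Equality holds exactly when the nonzero steps are $\pm h$, with equal probabilities. Since the mean is zero, this is the same as $S_1\in\{-h,0,h\}$ a.s. When $h=\sigma$, it also forces $P\{S_1=0\}=0$. \eop

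\begin{thebibliography}{99}

\bibitem{Be} J. Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.

\bibitem{BMM} S. G. Bobkov, A. Marsiglietti and J. Melbourne. Concentration functions and entropy bounds for discrete log-concave distributions. \emph{Combin. Probab. Comput.} 31 (2022), 54--72.

\bibitem{Br} M. Brown. Error bounds for exponential approximations of geometric convolutions. \emph{Ann. Probab.} 18 (1990), 1388--1402.

\bibitem{CF} K. L. Chung and W. H. J. Fuchs. On the distribution of values of sums of random variables. \emph{Mem. Amer. Math. Soc.} 6 (1951).

\bibitem{CO} K. L. Chung and D. Ornstein. On the recurrence of sums of random variables. \emph{Bull. Amer. Math. Soc.} 68 (1962), 30--32.

\bibitem{F} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd ed. Wiley, 1971.

\bibitem{GZ} B. Grechuk and M. Zabarankin. Sharp Chebyshev inequalities for log-concave densities and distribution functions. arXiv:2612.03524 (2026).

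\bibitem{IKH} R. A. Ion, C. A. J. Klaassen and E. R. van den Heuvel. Sharp inequalities of Bienaym\'e--Chebyshev and Gau\ss\ type for possibly asymmetric intervals around the mean. arXiv:2208.08813 (2022).

\bibitem{KMM} L. B. Klebanov, G. M. Maniya and I. A. Melamed. A problem of Zolotarev and analogs of infinitely divisible and stable distributions in a scheme for summing a random number of random variables. \emph{Theory Probab. Appl.} 29 (1985), 791--794.

\bibitem{K} A. E. Kyprianou. \emph{Fluctuations of L\'evy Processes with Applications}, 2nd ed. Springer, 2014.

\bibitem{SvH} F. W. Steutel and K. van Harn. \emph{Infinite Divisibility of Probability Distributions on the Real Line}. Marcel Dekker, 2004.

\bibitem{SHS} P. Sun, Z.-C. Hu and W. Sun. Variation comparison between infinitely divisible distributions and the normal distribution. arXiv:2304.11459 (2023).

\bibitem{ZHS} J. Zhang, Z.-C. Hu and W. Sun. On the measure concentration of infinitely divisible distributions. arXiv:2310.03471 (2023).

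\end{thebibliography}

\end{document}
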